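# Block order versus level: sharp worst-case rates of copositive hierarchies for mixed-binary QPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Cheng, Dickinson and Lisser asked whether the linear constraints of a mixed-binary QP can keep the positive-semidefinite (psd) blocks of Parrilo-type hierarchies small. We determine how much accuracy small blocks deliver. For a problem with $n$ variables and $m$ independent equations, consider the facially reduced relaxation of degree $r$ in which only forms of degree at most $k$ are squared. Its blocks have order at most $\binom{n-m+k}{k}$. Fix a feasible instance that satisfies Burer's key assumption and whose objective has a leading form positive on all nonzero recession directions. We prove that the error is $O((kr)^{-2})$ as $r\to\infty$, uniformly in $1\le k\le r/2$. The objective may be a polynomial of any degree, and the polyhedron may be degenerate. Conversely, every such feasible set of dimension at least five admits a quadratic objective whose error has exactly this order. The upper bound follows from a Positivstellensatz for arbitrary polytopes that lies between those of Handelman and Schmüdgen.

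**Keywords** Copositivity · Completely positive · Approximation hierarchies · Facial reduction · Convergence rates · Sums of squares

**Mathematics Subject Classification** 90C20 · 90C22 · 90C23 · 90C26

## 1 Introduction

### 1.1 Motivation and basic ideas

Burer [5] showed that, under a mild assumption, a mixed-binary QP is equivalent to a linear problem over the completely positive cone. In computations this cone is replaced by a member of an approximation hierarchy. The psd blocks in Parrilo's hierarchy [16] grow with the level, while those of Peña, Vera and Zuluaga [17] keep a fixed order.

Bomze, Cheng, Dickinson and Lisser [3] analysed the lowest level. There, $m$ linear equations reduce the block order from $n+1$ to $n+1-m$, and all binary constraints can be merged into one. They asked whether the equations also shrink the blocks at higher levels. This is true and easy to prove. The harder question behind it is how much accuracy blocks of a given order can deliver.

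We answer this for a family of relaxations with two parameters: the total degree $r$, and the largest degree $k$ of a form that may be squared. Under the assumptions of Subsection 1.3, and on every feasible set of dimension at least five, the outcome is as follows.

| Degree of squared forms | Largest block order | Worst-case error |
|---|---|---|
| $k=1$ (Peña–Vera–Zuluaga) | $n-m+1$ | $\Theta(r^{-2})$ |
| $1\le k\le r/2$ | $\binom{n-m+k}{k}$ | $\Theta((kr)^{-2})$ |
| $k=\lfloor r/2\rfloor$ (Parrilo) | $\Theta(r^{n-m})$ | $\Theta(r^{-4})$ |

The closest earlier result is the sharp rate $r^{-4}$ for unrestricted sums of squares on the sphere [2]. It yields the upper bound in the last row when the feasible set is a simplex. A fuller comparison is given in Subsection 4.3.

The upper bound is proved in two stages. First, a polynomial kernel writes any solution of the relaxation as an average of functionals whose variance $\tau$ is typically of order $1/(kr)$. Replacing each of these by a single point would cost $O(\tau)$. Second, we replace each of them by a random point of the polytope that reproduces its moments up to $O(\tau^2)$. This gain of one order is modelled on the Fefferman–Phong inequality [8]. The main difficulty is to keep the random point feasible near degenerate faces.

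Section 2 extends the reductions of [3] to all levels. Section 3 proves the upper bounds, and Section 4 the matching lower bound.

### 1.2 Notation and terminology

We write $[a:b]=\{a,\dots,b\}$, and $x^\beta$ for a monomial of degree $|\beta|$. The unit vectors are $\mathsf e_i$. Inequalities and absolute values of vectors are entrywise, $\preceq$ is the psd order, and $\langle X,Y\rangle=\operatorname{trace}(XY)$. A subscript $J$ on a matrix or tensor restricts all indices to $J$. The Euclidean norm of a vector is $\|v\|$. For a polynomial, $\|f\|$ is the largest absolute value of a coefficient.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a=O(b)$ if $|a|\lesssim b$ entrywise. These constants never depend on $r$ or $k$.

Let $e(x)$ be the sum of the coordinates of $x\in\mathbb R^N$. For a subspace $V\subseteq\mathbb R^N$ put
$$K=V\cap\mathbb R^N_+,\qquad \Delta=\{x\in K: e(x)=1\}.$$
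A polynomial of degree at most $r$ is identified with the form of degree $r$ that agrees with it on $\{e=1\}$. In particular, $1$ stands for $e^r$. Let $\mathcal I_r$ be the space of forms of degree $r$ vanishing on $V$, and let
$$\mathcal T_{r,k}=\operatorname{cone}\{x^\beta g^2:\ g\text{ a form},\ \deg g\le k,\ |\beta|+2\deg g=r\}.$$
Finally, $\mathcal M_{r,k}=(\mathcal T_{r,k}+\mathcal I_r)^*$ is the cone of linear functionals that are nonnegative on $\mathcal T_{r,k}$ and zero on $\mathcal I_r$.

The quadratic forms in $\mathcal T_{r,k}$ constitute an inner approximation of the copositive cone. For $k=0$, $k=1$ and $k=\lfloor r/2\rfloor$, this is level $r-2$ of the hierarchies of de Klerk and Pasechnik [6], of Peña, Vera and Zuluaga, and of Parrilo, respectively; see [17].

### 1.3 Setup, relaxations and main results

Consider
$$\mathrm{opt}=\inf\{f(x): Ax=b,\ x\in\mathbb R^n_+,\ x_j\in\{0,1\}\text{ for }j\in B\},\tag{P}$$
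where $A\in\mathbb R^{m\times n}$ has rank $m$ and $f$ is a polynomial of degree at most $\delta$, with $\delta\ge2$. For QPs we take $\delta=2$. Let $Z=\{x\in\mathbb R^n_+:Ax=b\}$, with recession cone $Z_\infty$. We use two assumptions.

- **(A1)** Problem (P) is feasible, and $x_j\le1$ on $Z$ for all $j\in B$.
- **(A2)** The homogeneous part of $f$ of degree $\delta$ is positive on $Z_\infty\setminus\{0\}$.

The second part of (A1) is Burer's key assumption, which slack variables always enforce. Assumption (A2) is void if $Z$ is bounded. For QPs it is the condition for strict feasibility of the copositive dual found in [3, Theorems 4 and 5].

Add a coordinate $x_0$, and put
$$N=n+1,\qquad V=\{(x_0,x):Ax=bx_0\},\qquad \gamma=\sum_{j\in B}x_j(x_0-x_j).$$
Let $F=x_0^\delta f(x/x_0)$. For $r\ge\delta$, the relaxation and its dual are
$$v_{r,k}=\inf\{L(F): L\in\mathcal M_{r,k},\ L(x_0^\delta)=1,\ L(\gamma)=0\},\tag{1}$$
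$$w_{r,k}=\sup\{y: F-yx_0^\delta+\lambda\gamma\in\mathcal T_{r,k}+\mathcal I_r\text{ for some }\lambda\in\mathbb R\}.\tag{2}$$
Weak duality and point evaluations give $w_{r,k}\le v_{r,k}\le\mathrm{opt}$. For $\delta=r=2$ and $k=1$, problem (1) is the reduced doubly nonnegative relaxation recommended in [3].

The first theorem concerns an arbitrary subspace $V$.

**Theorem 1** *Let $N,\delta\ge2$, and let $V\subseteq\mathbb R^N$ be a subspace with $\Delta\neq\emptyset$. There is a constant $c=c(V,\delta)$ such that every polynomial $f$ of degree at most $\delta$ that is nonnegative on $\Delta$ satisfies*
$$f+\frac{c\,\|f\|}{(kr)^2}\in\mathcal T_{r,k}+\mathcal I_r\qquad\text{for all } r\ge4\delta+12,\quad 1\le k\le r/2.$$

*Remark 1* This covers every full-dimensional polytope with any description by nonconstant affine inequalities $\ell_1,\dots,\ell_N\ge0$. Rescale the $\ell_i$ by positive factors so that they sum to one, and use them as coordinates. Thus a polynomial with minimum $f_{\min}>0$ on the polytope is a sum of terms $\ell^\beta g^2$ of degree $O((\|f\|/f_{\min})^{1/2})$ with all $g$ *affine*. If $g$ is unrestricted, degree $O((\|f\|/f_{\min})^{1/4})$ suffices. The constants depend on the description and on $\deg f$.

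**Theorem 2** *Assume (A1) and (A2). There are constants $c$ and $r_0$, depending on the instance, such that*
$$\mathrm{opt}-\frac{c}{(kr)^2}\le w_{r,k}\le v_{r,k}\le\mathrm{opt}\qquad\text{for all } r\ge r_0,\quad 1\le k\le r/2.$$

**Theorem 3** *Let $A,b,B$ satisfy (A1), and suppose that the feasible set of (P) contains a polyhedron of dimension five. Then there are a quadratic form $f$ satisfying (A2) with $\delta=2$, and a constant $c>0$, such that*
$$v_{r,k}\le\mathrm{opt}-\frac{c}{(kr)^2}\qquad\text{for all } r\ge2,\quad 1\le k\le r/2.$$

## 2 Reformulation

This section shows that (1) loses nothing by using the reduced blocks and a single binary constraint. We assume (A1), $r\ge2$ and $k\ge1$.

### 2.1 Linear constraints: smaller blocks at every level

Let $\ell_i=(Ax-bx_0)_i$ for $i\in[1:m]$.

**Lemma 1** *A functional $L$ that is nonnegative on $\mathcal T_{r,k}$ belongs to $\mathcal M_{r,k}$ if and only if $L(\sum_i\ell_i^2)=0$.*

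*Proof.* Necessity is clear. Conversely, expanding $e^{r-2}$ shows that $L(x^\beta\ell_i^2)=0$ whenever $|\beta|=r-2$. The bilinear form $(\ell,\ell')\mapsto L(x^\beta\ell\ell')$ is psd, so $L(x^\beta x_j\ell_i)=0$ for all $j$. These products span $\mathcal I_r$. □

The four descriptions of the linear constraints in [3, Subsection 2.1] all lie between the two conditions of Lemma 1. They therefore give the same primal relaxation at every level.

A functional in $\mathcal M_{r,k}$ sees only the restriction of a form to $V$, so we may work in the quotient, as is standard for equations [12]. For $|\beta|=r-2j$, the condition that $L(x^\beta g^2)\ge0$ for all $g$ of degree $j$ then becomes a psd block of order $\binom{n-m+j}{j}$ instead of $\binom{n+j}{j}$. This answers the second question in [3, Section 4].

### 2.2 Binary constraints: one equation and one multiplier

By (A1), $x_0-x_j\ge0$ on $K$ for $j\in B$. By Farkas' lemma, this form agrees on $V$ with a nonnegative combination of coordinates. Hence $L(x^\beta x_j(x_0-x_j))\ge0$ for $L\in\mathcal M_{r,k}$ and $|\beta|=r-2$. The equation $L(\gamma)=0$ forces all these numbers to vanish.

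On the dual side we need an exact penalty.

**Lemma 2** *Under (A1) and (A2), the value $\mathrm{opt}$ is finite, and there are $\lambda,\mu,c_0>0$ such that*
$$F+\mu x_0^\delta\ge2c_0\qquad\text{and}\qquad F-\mathrm{opt}\cdot x_0^\delta+\lambda\gamma\ge0\qquad\text{on }\Delta.$$

*Proof.* By (A2), $F>0$ on $\Delta\cap\{x_0=0\}$. Compactness gives the first inequality, and hence $\mathrm{opt}\ge-\mu$.

Put $G=F-\mathrm{opt}\cdot x_0^\delta$. Then $G\ge0$ on $\Delta_0=\Delta\cap\{\gamma=0\}$, and $G\ge 0$ on $\Delta\cap\{x_0\le c_1\}$ for some $c_1>0$. Now take $x\in\Delta$ with $x_0\ge c_1$. For each $j\in B$, choose whichever of the forms $x_j$ and $x_0-x_j$ is smaller at $x$, and let $\ell$ be the sum of the chosen forms. Then $\ell(x)\le2\gamma(x)/c_1$. Only finitely many $\ell$ occur. Each is nonnegative on $\Delta$, and its zeros there lie in $\Delta_0$.

Write $x$ as a convex combination of vertices of $\Delta$. The vertices with $\ell>0$ have total weight $t\lesssim\ell(x)$. If $t<1$, then $x$ is within distance $O(t)$ of $\Delta_0$. Since $G$ is bounded and Lipschitz on $\Delta$, we obtain $-G(x)\lesssim t\lesssim\gamma(x)$ in every case. □

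## 3 Upper bounds

Up to the end of the proof of Theorem 1, $V\subseteq\mathbb R^N$ is an arbitrary subspace with $\Delta\ne\emptyset$, and coordinates are indexed by $[1:N]$. Constants depend only on $V$ and $\delta$ unless stated otherwise. We put $q=\delta+1\ge3$.

### 3.1 Localization: a kernel in complex variables

We substitute $x_i=|z_i|^2$, where $z$ lies on the unit sphere $\mathbb S\subset\mathbb C^N$. This gives access to unitary symmetry while retaining the parameter $k$. The same substitution links Parrilo's cones to quantum extendibility [9], and the kernel below adapts the Jacobi polynomial construction of Navascués, Owari and Plenio [15].

Let $\mathcal H_{a,a'}$ consist of the functions on $\mathbb S$ given by polynomials homogeneous of degree $a$ in $z$ and degree $a'$ in $\bar z$. Let $\Sigma_{a,a'}$ be the cone of sums of $|\varphi|^2$ with $\varphi\in\mathcal H_{a,a'}$. Indices add under multiplication. Since $\sum_i|z_i|^2=1$, we have $\mathcal H_{a,a'}\subseteq\mathcal H_{a+1,a'+1}$, and $\Sigma_{a,a'}$ increases with each index. Polynomials in $x$ of degree at most $a$ belong to $\mathcal H_{a,a}$.

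**Lemma 3** *Every $L\in\mathcal M_{r,k}$ extends to a complex-linear functional on $\mathcal H_{r,r}$ with the following properties. It is real on real functions, and nonnegative on $\Sigma_{a,a'}$ whenever $a+a'\le r$ and $a'\le k$. It annihilates $\varphi\,\ell(x)$ whenever $\varphi\in\mathcal H_{r-1,r-1}$ and the linear form $\ell$ vanishes on $V$.*

*Proof.* Average over independent phases of $z_1,\dots,z_N$, and apply $L$ to the resulting form in $x$. Only nonnegativity needs proof, and we may assume $a+a'=r$. Split $\varphi\in\mathcal H_{a,a'}$ according to the characters of the torus. Each component is $z^\alpha\bar z^{\alpha'}g(x)$, where $\alpha,\alpha'$ have disjoint supports and $g$ is a complex form of degree at most $a'$. The average of $|\varphi|^2$ is the sum of the forms $x^{\alpha+\alpha'}((\operatorname{Re}g)^2+(\operatorname{Im}g)^2)$, which lie in $\mathcal T_{r,k}$. □

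For $u\in\mathbb S$ put $s_u=1-|u^*z|^2$, and let $du$ be the uniform probability measure on $\mathbb S$.

**Lemma 4** *Let $k'=\lfloor k/2\rfloor$ and $\nu=\lceil r/4\rceil$. There is a real polynomial $g$ of degree $k'$ such that $\omega(s)=(1-s)^\nu g(s)^2$ satisfies*
$$\int\omega(s_u)\,du=1,\qquad \int s_u^j\,\omega(s_u)\,du\lesssim(kr)^{-j}\quad\text{for } j\in[1:q].$$
*These integrals do not depend on $z$, and $\omega(s_u)\in\Sigma_{\nu+k',k'}$.*

*Proof.* The last assertion follows from $\omega(s_u)=|(u^*z)^\nu g(s_u)|^2$. For each $z$, the variable $s_u$ has density proportional to $s^\alpha$ on $[0,1]$, where $\alpha=N-2$.

Put $d=k'+q$. Let $s_1<\dots<s_d$ be the Gauss nodes for the weight $s^\alpha(1-s)^\nu$, and let $g$ be the suitably normalized product $\prod_{i>q}(s-s_i)$. The quadrature rule has positive weights and is exact for $s^jg^2$ when $j\le q$. The $j$th integral is therefore at most $s_q^j$. It remains to show that $s_q\lesssim1/(kr)$.

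The nodes are the zeros of the Jacobi polynomial ${}_2F_1(-d,d+\alpha+\nu+1;\alpha+1;s)$; see [23, Chapter IV]. Hence the elementary symmetric functions $E_j$ of their reciprocals satisfy
$$\frac{(j+1)E_{j+1}}{E_j}=\frac{A_j}{\alpha+1+j},\qquad A_j=(d-j)(d+\alpha+\nu+1+j)\qquad(0\le j<d).$$
The numbers $A_j$ decrease. The tails $S_j=\sum_{i>j}1/s_i$ satisfy
$$E_jS_j\le(j+1)E_{j+1},\qquad E_q\le E_{q-1}S_{q-1}.$$
The first inequality holds because the reciprocals outside any set of $j$ indices sum to at least $S_j$. The second holds because every set of $q$ indices contains an index that is at least $q$.

With $j_0=2q(\alpha+q)$ we get $S_{q-1}\ge2A_{q-1}/j_0$ and $S_{j_0}\le A_{q-1}/j_0$, the latter trivially if $j_0\ge d$. Thus
$$j_0/s_q\ge S_{q-1}-S_{j_0}\ge A_{q-1}/j_0.$$
Finally, $A_{q-1}\ge(k'+1)\nu\ge kr/8$. □

### 3.2 Concentrated functionals: moment estimates

Call a complex-linear functional $\Lambda$ on $\mathcal H_{q+1,q+1}$ *admissible* if $\Lambda(1)=1$ and it is real on real functions, nonnegative on $\Sigma_{q,1}$, and zero on all forms in $x$ of degree at most $q+1$ that vanish on $V$. For $\tau\in(0,1]$, call an admissible functional *$\tau$-concentrated* if, for some $u\in\mathbb S$,
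$$\Lambda(s_u^j)\le\tau^j\qquad\text{for all } j\in[1:q].$$

Admissibility gives the Cauchy–Schwarz inequality $|\Lambda(\varphi\bar\psi)|^2\le\Lambda(|\varphi|^2)\Lambda(|\psi|^2)$ for $\varphi,\psi\in\mathcal H_{a,a'}$ with $a\le q$ and $a'\le1$. We put
$$p=\Lambda(x)\in\Delta,\qquad \xi=x-p,\qquad C=\Lambda(\xi\xi^\top)\succeq0.$$

**Lemma 5** *If $\Lambda$ is $\tau$-concentrated, there is a real symmetric tensor $T$ of order three such that, for all indices and all $v\in\mathbb R^N$:*

(a) $|C_{ij}|\lesssim\tau\sqrt{p_ip_j}+\tau^2$;

(b) $\big|\sum_iv_iT_{ijl}\big|\lesssim\tau\sqrt{(p_j+\tau)(p_l+\tau)}\,\sqrt{v^\top(C+\tau^2I)v}$;

(c) $\Lambda(\xi_i\xi_j\xi_l)=T_{ijl}+O(\tau^2)$, *and* $\Lambda(\xi^\beta)=O(\tau^2)$ *for* $4\le|\beta|\le\delta$.

*Proof.* Write $\zeta=u^*z$ and $w=z-\zeta u$. Then $s:=s_u=\sum_i|w_i|^2$ and $|\zeta|^2+s=1$. Expanding $(|\zeta|^2+s)^as^{|\alpha|}$ shows that $s^{|\alpha|}-|\zeta^aw^\alpha|^2\in\Sigma_{a+|\alpha|,0}$. Cauchy–Schwarz therefore gives
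$$\big|\Lambda\big(\zeta^aw^\alpha\,\overline{\zeta^{a'}w^{\alpha'}}\big)\big|\le\tau^{(|\alpha|+|\alpha'|)/2}\qquad\text{if } a+|\alpha|=a'+|\alpha'|\le q.\tag{3}$$
We have
$$x_i=|u_i|^2+\lambda_i+\mu_i,\qquad \lambda_i=2\operatorname{Re}(\bar u_i\bar\zeta w_i),\qquad \mu_i=|w_i|^2-|u_i|^2s.$$
Put $\tilde\lambda_i=\lambda_i-\Lambda(\lambda_i)$ and $\tilde\mu_i=\mu_i-\Lambda(\mu_i)$, so that $\xi_i=\tilde\lambda_i+\tilde\mu_i$.

By (3), the value of $\Lambda$ on a product of at most $q$ such functions can be bounded factor by factor. Each $\lambda_i$ or $\tilde\lambda_i$ contributes $O(|u_i|\sqrt\tau)$, and each $\mu_i$, $\tilde\mu_i$ or $s$ contributes $O(\tau)$. In particular $p_i=|u_i|^2+O(|u_i|\sqrt\tau+\tau)$, whence
$$|u_i|^2\lesssim p_i+\tau.\tag{4}$$
The same rule proves (c) for $T_{ijl}=\Lambda(\tilde\lambda_i\tilde\lambda_j\tilde\lambda_l)$. It also gives $|C_{ij}|\lesssim\tau\sqrt{(p_i+\tau)(p_j+\tau)}$, which proves (a) when $p_i,p_j\ge\tau$.

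For the rest of (a), assume by symmetry that $p_i<\tau$. Then $\Lambda(x_is)\lesssim\tau^2$ by (4), and so $\Lambda(x_i\mu_j)=O(\tau^2)$. Cauchy–Schwarz for the pair $(z_iw_j,\ z_i\zeta)$ gives
$$|\Lambda(x_i\lambda_j)|\le2|u_j|\sqrt{p_i\,\Lambda(x_is)}\lesssim\tau|u_j|\sqrt{p_i}.$$
Moreover, $p_i|\Lambda(\lambda_j+\mu_j)|\lesssim\tau|u_j|\sqrt{p_i}+\tau^2$. Since $C_{ij}=\Lambda(x_i\xi_j)$, these bounds and (4) prove (a).

For (b), put $\chi=\sum_iv_i\tilde\lambda_i$ and $\sigma=\Lambda(\chi^2)^{1/2}$. From $\chi=v^\top\xi-\sum_iv_i\tilde\mu_i$ we get $\sigma^2\lesssim v^\top(C+\tau^2I)v$. Also $\Lambda(\chi^2|\zeta|^{2a})\le\sigma^2$ for $a\le2$, because $\chi^2(1-|\zeta|^{2a})\in\Sigma_{3,1}$. Apply Cauchy–Schwarz to the pairs
$$(\bar\zeta w_j,\ \chi)\text{ in }\mathcal H_{1,1},\qquad (w_jw_l,\ \chi\zeta^2)\text{ in }\mathcal H_{3,1},\qquad(\zeta w_j\bar w_l,\ \chi\zeta)\text{ in }\mathcal H_{2,1}.$$
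Together with (3), this yields
$$|\Lambda(\chi\bar\zeta w_j)|\le\sigma\sqrt\tau,\qquad|\Lambda(\chi\bar\zeta^2w_jw_l)|\le\sigma\tau,\qquad|\Lambda(\chi|\zeta|^2w_j\bar w_l)|\le\sigma\tau.$$
The complex conjugates obey the same bounds, and $\Lambda(\chi)=0$. Expanding $\tilde\lambda_j\tilde\lambda_l$ gives $|\Lambda(\chi\tilde\lambda_j\tilde\lambda_l)|\lesssim\sigma\tau|u_j||u_l|$. Now (b) follows from (4). □

### 3.3 Second and third moments: decomposition into rare events

We next reproduce $C$ and $T$ by displacements $\eta_a$ that occur with probabilities $\theta_a$. A displacement may be large, provided that it is rare.

**Lemma 6** *Let $p,C,T,\tau$ be as in Lemma 5, let $J\subseteq[1:N]$, and let $\varepsilon>0$. There are finitely many $\theta_a>0$, $\eta_a\in\mathbb R^J$, $m_a\in[-1,1]$ and $\rho_a\in(0,1]$, with $\sum_a\theta_a\le1$, such that:*

(i) $\sum_a\theta_a\eta_a\eta_a^\top=C_J+O(\tau^2)$ *and* $\sum_a\theta_am_a\eta_a^{\otimes3}=T_J+O(\tau^2)$;

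(ii) $|\eta_{aj}|\lesssim\rho_a\sqrt{p_j}+\rho_a^2$ *for all $a,j$, and* $\sum_a\theta_a\rho_a^4\lesssim\tau^2$;

(iii) $\sum_a\theta_a|\eta_{aj}|\le\varepsilon p_j$ *for all $j\in J$.*

*The implied constants may also depend on $\varepsilon$.*

*Proof.* By Lemma 5(a), $C_{jj}+\tau^2\lesssim\tau p_j$ when $p_j\ge\tau$. Fix a constant $M\ge1$ such that $C_{jj}+\tau^2\le\varepsilon^2p_j^2$ whenever $p_j\ge M\tau$. Put
$$G=\{j\in J:p_j\ge M\tau\},\qquad S=J\setminus G,\qquad H=(C+\tau^2I)_G.$$
Then $C_S=O(\tau^2)$. Taking $v=\mathsf e_i$ in Lemma 5(b) shows that every entry of $T$ with an index $i\in S$ is $O(\tau^2)$. We construct three groups of events, each of total probability at most $1/3$. Vectors in $\mathbb R^G$ are extended by zero.

*1. Covariances between $S$ and $G$.* Let $i\in S$. If $p_i<\tau^2$, the entire $i$th column of $C$ is $O(\tau^2)$, and no event is needed. Otherwise, use Lemma 5(a) to write
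$$(C_{ij})_{j\in G}=y_i+O(\tau^2),\qquad|y_{ij}|\lesssim\tau\sqrt{p_ip_j}.$$
Since $C\succeq0$, every $v\in\mathbb R^G$ satisfies
$$(v^\top y_i)^2\lesssim C_{ii}\,v^\top C_Gv+\tau^4\|v\|^2\lesssim\tau^2v^\top Hv.$$
Choose a constant $R$ with $\sum_iy_iy_i^\top\preceq\frac12(R\tau)^2H$, and set
$$\theta_i=\Big(\frac{p_i}{R_1\tau}\Big)^2,\qquad\eta_i=\theta_i^{-1/2}\Big(R\tau\,\mathsf e_i+\frac{y_i}{R\tau}\Big),\qquad m_i=0,\qquad\rho_i=\frac\tau{\sqrt{p_i}}.$$
Here the constant $R_1\ge R/\varepsilon$ is so large that $\sum_i\theta_i\le1/3$. We have
$$\eta_{ii}=RR_1\rho_i^2,\qquad|\eta_{ij}|\lesssim\rho_i\sqrt{p_j}\ \ (j\in G),\qquad\theta_i\rho_i^4=\tau^2/R_1^2,\qquad\theta_i\eta_{ii}\le\varepsilon p_i.$$
These events reproduce the $S\times S$ and $S\times G$ blocks of $C$ up to $O(\tau^2)$. Their contribution to the $G\times G$ block is at most $H/2$ in the psd order. All later events are supported on $G$.

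*2. Third moments on $G$.* Let $D=\operatorname{Diag}(\sqrt{p_j})_{j\in G}$ and $\hat H=D^{-1}HD^{-1}$, and put $\hat T_{ijl}=T_{ijl}/\sqrt{p_ip_jp_l}$. Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $\hat H$, with eigenvalues $\sigma_1^2\le\sigma_2^2\le\cdots$. Then $\tau^2\le\sigma_i^2\lesssim\tau$, and Lemma 5(b) gives
$$|\hat T(v_i,v_j,v_l)|\lesssim\tau\sigma_i.$$

Expand $\hat T$ in the symmetrized products of $v_i,v_j,v_l$ with $i\le j\le l$. By polarization, each product is a fixed linear combination of the four tensors $(v_i\pm v_j\pm v_l)^{\otimes3}$. The vectors involved lie in the span of $v_i,v_{i+1},\dots$. Hence $\hat T$ is a sum of at most $n_1=4N^3$ terms $t\,v^{\otimes3}$, where $\|v\|=1$ and, for some $\sigma\in\{\sigma_i\}$,
$$\sigma^2vv^\top\preceq\hat H,\qquad|t|\lesssim\tau\sigma.$$
For each term, set
$$\rho=\frac\tau\sigma,\qquad\eta=R_2\rho\,Dv,\qquad\theta=\frac{\sigma^4}{2n_1R_2^2\tau^2},\qquad m=\frac{2n_1t}{R_2\tau\sigma}.$$
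For a large constant $R_2$, all $|m|\le1$ and the total probability is at most $1/3$. Direct calculation gives
$$\theta m\,\eta^{\otimes3}=t\,(Dv)^{\otimes3},\qquad\theta\eta\eta^\top\preceq\frac{H}{2n_1},\qquad\theta\rho^4\lesssim\tau^2,\qquad|\eta_j|\lesssim\rho\sqrt{p_j}.$$
Thus this group reproduces $T_G$ exactly and contributes at most $H/2$ to the second moments.

*3. The remaining covariance.* Subtract from $H$ the $G\times G$ contributions of the first two groups. The remainder $H'$ satisfies $0\preceq H'\preceq H$. Write it as a sum of at most $N$ matrices $vv^\top$. For each of them take
$$\theta=1/(3N),\qquad\eta=\sqrt{3N}\,v,\qquad m=0,\qquad\rho=\sqrt\tau.$$
Here $|\eta_j|\lesssim\sqrt{H_{jj}}\lesssim\rho\sqrt{p_j}$.

This proves (i) and (ii), and also (iii) on $S$. For $j\in G$,
$$\sum_a\theta_a|\eta_{aj}|\le\Big(\sum_a\theta_a\eta_{aj}^2\Big)^{1/2}=\sqrt{H_{jj}}\le\varepsilon p_j.\qquad\square$$

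### 3.4 Polyhedral cones: keeping the events feasible

To place these events inside $K$, we choose coordinates on $V$ adapted to the sizes of the entries of $p$. The next lemma holds uniformly in $p$, including near degenerate faces.

**Lemma 7** *There is $\kappa=\kappa(V)\ge1$ with the following property. For every $p\in\Delta$ there is a set $J$ such that $(x_j)_{j\in J}$ is a coordinate system on $V$, whose dual basis $(g_j)_{j\in J}\subset V$ satisfies $\|g_j\|_\infty\le\kappa$. Moreover, for each $j\in J$ with $p_j>0$ there is $h_j\in K$ with*
$$|g_j|\le h_j,\qquad\|h_j\|_\infty\le\kappa,\qquad p_jh_j\le\kappa p.$$

*Proof.* Order the indices so that $p_1\le\dots\le p_N$. Put $j$ into $J$ if $x_j|_V$ is not a linear combination of the preceding coordinates. Then $(g_j)_i=0$ for $i<j$. There are finitely many possible sets $J$, so $\|g_j\|_\infty\le\kappa_1$ for a constant $\kappa_1$.

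Fix generators $v_1,\dots,v_t$ of $K$ whose nonzero entries lie in an interval $[1,\kappa_2]$. Write $p=\sum_l\alpha_lv_l$ with $\alpha_l\ge0$, and put
$$h=\sum_l\min\{\alpha_l,p_j\}\,v_l\in K.$$
Then $h\le p$ and $\|h\|_\infty\le t\kappa_2p_j$. If some $l$ with $(v_l)_i>0$ has $\alpha_l\ge p_j$, the $i$th entry of $h$ is at least $p_j$. Otherwise it equals $p_i$. In both cases it is at least $p_j$ when $i\ge j$. So $h_j=\kappa_1h/p_j$ has the required properties. □

We can now prove the central estimate.

**Proposition 1** *Let $F$ be a form of degree $\delta$ that is nonnegative on $K$, and let $\Lambda$ be $\tau$-concentrated. Then $-\Lambda(F)\lesssim\|F\|\tau^2$.*

*Proof.* Apply Lemma 7 to $p=\Lambda(x)$, and then Lemma 6 with this $J$ and $\varepsilon=1/(4N\kappa)$. By (iii), $\eta_{aj}=0$ whenever $p_j=0$. Define displacements $d_a\in V$ and corrections $c_a\in K$ by
$$d_a=\sum_{j\in J}\eta_{aj}g_j,\qquad c_a=2\sum_{j:\,|\eta_{aj}|>\varepsilon p_j}|\eta_{aj}|\,h_j,\qquad\bar c=\sum_a\theta_ac_a.$$

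Let $t_a$ be a random variable in $[-2,2]$ with mean $0$, variance $1$ and third moment $m_a$. The centred distribution on the two roots of $t^2-m_at-1$ has these properties. Choose event $a$ with probability $\theta_a$, independently of the $t_a$, and on this event put
$$Y=p-\bar c+t_ad_a+c_a.$$
With the remaining probability put $Y=p-\bar c$. Then $\mathbb EY=p$.

Lemma 7 and property (iii) give
$$\bar c\le2N\kappa\varepsilon\,p=p/2,\qquad t_ad_a+c_a\ge-2\varepsilon\sum_{j\in J}p_j|g_j|\ge-p/2.$$
Therefore $Y\in K$.

Next we estimate the moments of $Y$. Property (ii) gives $\|d_a\|\lesssim\rho_a$. If $|\eta_{aj}|>\varepsilon p_j$, it also gives $|\eta_{aj}|\lesssim\rho_a\sqrt{|\eta_{aj}|}+\rho_a^2$, and hence $|\eta_{aj}|\lesssim\rho_a^2$. Thus
$$\|c_a\|\lesssim\rho_a^2,\qquad\|\bar c\|\lesssim\sum_a\theta_a\rho_a^2\lesssim\tau.$$
Write $Y-p=U+W$, where $U=t_ad_a$ on event $a$ and $U=0$ otherwise. Both vectors are bounded by a constant, and
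$$\mathbb E\|U\|^4\lesssim\tau^2,\qquad\mathbb E\|W\|^2\lesssim\tau^2,\qquad\mathbb E\,UW^\top=0.$$
Cauchy–Schwarz also gives $\mathbb E\|U\|^2\|W\|\lesssim\tau^2$. So the second and third moments of $Y-p$ agree with those of $U$ up to $O(\tau^2)$, and its moments of orders $4,\dots,\delta$ are $O(\tau^2)$. By (i) and Lemma 5(c),
$$\mathbb E(Y-p)^\beta=\Lambda(\xi^\beta)+O(\tau^2)\qquad\text{for all $\beta$ supported on $J$ with }|\beta|\le\delta.\tag{5}$$

On $V$, the form $F$ agrees with $F(\sum_{j\in J}x_jg_j)=F(p+\sum_{j\in J}\xi_jg_j)$. This is a polynomial in $(\xi_j)_{j\in J}$ with coefficients $O(\|F\|)$. Hence (5) gives $\Lambda(F)=\mathbb EF(Y)+O(\|F\|\tau^2)$, and $F(Y)\ge0$. □

### 3.5 Certificates and optimization problems

*Proof of Theorem 1.* Homogenizing with $e$, we may assume that $f$ is a nonzero form of degree $\delta$, nonnegative on $K$. Let $L\in\mathcal M_{r,k}$ be nonzero. It is nonnegative on monomials, so $L(1)>0$, and we normalize to $L(1)=1$.

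Extend $L$ by Lemma 3, and take $\omega$ from Lemma 4. Then $\pi(u)=L(\omega(s_u))$ is a probability density on $\mathbb S$. Where $\pi(u)>0$, define
$$\Lambda_u(\varphi)=L(\omega(s_u)\varphi)/\pi(u).$$
We have $\omega(s_u)\Sigma_{q,1}\subseteq\Sigma_{\nu+k'+q,\,k'+1}$. Moreover $k'+1\le k$, and
$$\nu+2k'+q+1\le\tfrac34r+\delta+3\le r.$$
So $\Lambda_u$ is admissible by Lemma 3.

Where $\pi(u)=0$, the nonnegative numbers $L(\omega(s_u)x^\beta)$ with $|\beta|=\delta$ all vanish, since a positive combination of them equals $\pi(u)$. Integrating over $\{\pi>0\}$, we therefore have
$$L(f)=\int\Lambda_u(f)\,\pi(u)\,du,\qquad\int\Lambda_u(s_u^j)\,\pi(u)\,du\lesssim(kr)^{-j}\quad(j\in[1:q]).$$

Let $\tau_u$ be the largest of $1/(kr)$ and the numbers $\Lambda_u(s_u^j)^{1/j}$, $j\in[1:q]$. Since $1-s_u^j\in\Sigma_{j,0}$, we have $\tau_u\le1$, and $\Lambda_u$ is $\tau_u$-concentrated. From $\Lambda_u(s_u)^2\le\Lambda_u(s_u^2)$ we get
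$$\tau_u^2\le(kr)^{-2}+\sum_{j=2}^q\Lambda_u(s_u^j)^{2/j}.$$
Jensen's inequality now gives $\int\tau_u^2\,\pi(u)\,du\lesssim(kr)^{-2}$. By Proposition 1, $L(f)\ge-\varepsilon$, where $\varepsilon=c\|f\|/(kr)^2$ and $c>0$ is a constant.

Since $L$ was arbitrary, $f+\varepsilon$ lies in the closure of $\mathcal T_{r,k}+\mathcal I_r$. The form $e^r$ has positive coefficients, so it is an interior point of this cone. Hence $f+2\varepsilon$ lies in the cone itself. □

*Proof of Theorem 2.* Apply Theorem 1 to the two inequalities of Lemma 2. For large $r$, and some positive $\varepsilon=O((kr)^{-2})$, both
$$F-\mathrm{opt}\cdot x_0^\delta+\lambda\gamma+\varepsilon\qquad\text{and}\qquad F+\mu x_0^\delta-c_0$$
belong to $\mathcal T_{r,k}+\mathcal I_r$. Add $t=\varepsilon/c_0$ times the second to the first, and divide by $1+t$. This shows that
$$y=\frac{\mathrm{opt}-t\mu}{1+t}=\mathrm{opt}-O(\varepsilon)$$
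is feasible in (2). □

## 4 Lower bounds

We now prove Theorem 3. Constants may depend on the instance. We place a copy of the Horn form at a vertex and show that the relaxation cannot resolve it at scale $1/(kr)$. The qualitative obstruction on the simplex is due to Laurent and Vargas [14]. The use of Markov inequalities for degree lower bounds goes back to Stengle [22]; see also [1].

### 4.1 The objective: a Horn form at a vertex

By (A1), the feasible set is a finite union of faces of $Z$. It therefore contains a face of dimension five, and this face has a vertex. After homogenization we obtain a five-dimensional face of $\Delta$ with a vertex $v$ such that $v_0>0$. Write its affine hull as $v+W$. The form $\gamma$ vanishes on $v+W$. Put $I=\{i:v_i=0\}$.

The functionals $x_i|_W$, $i\in I$, generate the dual of the tangent cone at $v$, which is pointed and five-dimensional. Choose a complete flag of faces $\{0\}=\mathcal F_0\subset\dots\subset\mathcal F_5$ of this dual cone, and indices $i_j\in I$ with $x_{i_j}|_W\in\mathcal F_j\setminus\mathcal F_{j-1}$. For $t>0$, use
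$$y_j=t^jx_{i_j},\qquad j\in[1:5],$$
as coordinates on $v+W$. The point $x(y)$ with coordinates $y$ has entries
$$x_i(y)=\ell_i^\top y\quad(i\in I),\qquad x_i(y)=v_i(1+\ell_i^\top y)\quad(i\notin I)$$
for suitable $\ell_i\in\mathbb R^5$.

A functional in $\mathcal F_j\setminus\mathcal F_{j-1}$ is a positive multiple of $x_{i_j}$ plus a combination of $x_{i_1},\dots,x_{i_{j-1}}$. Consequently, as $t\to0$, the direction of each nonzero $\ell_i$ with $i\in I$ tends to one of the unit vectors $\mathsf e_j$.

The $5\times5$ Horn matrix $H$ is copositive but is not the sum of a psd matrix and a nonnegative matrix [10]. By separation and a small perturbation, there is a psd matrix $X$ with positive entries and $\langle H,X\rangle<0$. Fix $t$ so small that
$$\ell_i^\top X\ell_{i'}\ge0\qquad\text{for all } i,i'\in I.\tag{6}$$

With $y_j=t^jx_{i_j}$, define on $\mathbb R^n$ the quadratic form
$$f=y^\top Hy+\varepsilon_0\sum_{i\in I}x_i^2,\qquad\varepsilon_0>0.$$
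It is nonnegative on $\mathbb R^n_+$ and vanishes at the chosen vertex, so $\mathrm{opt}=0$. If $z\in Z_\infty$ and $f(z)=0$, then $z_I=0$. The vertex can then be moved within $Z$ in both directions $\pm z$, which forces $z=0$. Thus (A2) holds.

On $v+W$ we have $F=y^\top Qy$ for some matrix $Q$. Fix $\varepsilon_0$ so small that $\langle Q,X\rangle<0$.

### 4.2 The relaxation: a feasible functional of negative value

Let $\mathcal C=\{y:\ell_i^\top y\ge0\text{ for } i\in I\}$. This cone is full-dimensional and contained in $\mathbb R^5_+$. Put
$$\Omega=\{y\in\mathcal C:e(y)\le k^2\},\qquad h=\frac{c_1}{kr},$$
where $c_1>0$ satisfies $c_1\|\ell_i\|_\infty\le1$ for all $i$. On $\Omega$ we have $|h\,\ell_i^\top y|\le e(y)/(kr)\le1/2$, so $x(hy)\ge0$.

With the Chebyshev polynomial $T_k$, define
$$\Phi(y)=\frac{1-T_k(1-2e(y)/k^2)}{2e(y)}.$$
This is a polynomial of degree $k-1$. At $e(y)=k^2\sin^2\vartheta$ it equals $\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$. Hence $\Phi(0)=1$, and $0\le\Phi\le\min\{1,1/e(y)\}$ on $\Omega$. As the dimension is five,
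$$\int_\Omega(1+\|y\|^2)\,\Phi^8\,dy\lesssim1.\tag{7}$$

At $x(hy)$, a generator $x^\beta g^2$ of $\mathcal T_{r,k}$ is either identically zero or a positive multiple of $\pi\psi^2$, where
$$\pi=\prod_{i\in I}(\ell_i^\top y)^{\beta_i},\qquad E=\prod_{i\notin I}(1+h\,\ell_i^\top y)^{\beta_i},\qquad\psi=\sqrt E\;g(x(hy)).$$
Let $[\psi]$ be the largest absolute value at $0$ of $\psi$ and its partial derivatives of orders one and two.

**Lemma 8** *If $\pi$ is nonzero and has degree at most one, then $[\psi]^2\lesssim\int_\Omega\pi\psi^2\Phi^8\,dy$, uniformly in $\beta$ and $g$.*

*Proof.* Put $R=(1-e(y)/k^2)^k\Phi^4$ and $G=R\cdot g(x(hy))$. Both polynomials have degree at most $6k$. Also $R(0)=1$, and $0\le R\le1$ on $\Omega$. Bernoulli's inequality gives
$$E\ge\Big(1-\frac{e(y)}{kr}\Big)^r\ge\Big(1-\frac{e(y)}{k^2}\Big)^k\qquad\text{on }\Omega.$$
Thus $G^2\le\psi^2\Phi^8$ there.

We use Markov's inequality for convex bodies [25]. On a body of minimal width $w$, the gradient of a polynomial of degree $d$ is bounded by $4d^2/w$ times its maximum absolute value. Since $\Omega=k^2\Omega_1$ for a fixed body $\Omega_1$, this factor is bounded by a constant when $d\le6k$.

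Let $M=\max_\Omega|G|$. The derivatives of $G$ at $0$ up to order two are $O(M)$, and those of $R$ are $O(1)$. Those of $\sqrt E$ are $O(1)$ because $rh\le c_1$. Since $\psi=\sqrt E\,G/R$ near $0$, we obtain $[\psi]\lesssim M$.

Let $|G|$ attain $M$ at $y^*$. For a small constant $c_2\in(0,1]$, the gradient bound gives $|G|\ge M/2$ on the set
$$(1-c_2/k^2)\,y^*+c_2\Omega_1\subseteq\Omega.$$
The integral of $\pi$ over this set is at least $\int_{c_2\Omega_1}\pi\,dy>0$, and only finitely many $\pi$ occur. Therefore $M^2\lesssim\int_\Omega\pi G^2\,dy$, which proves the lemma. □

*Proof of Theorem 3.* Fix an interior point $\bar y$ of $\mathcal C$. For constants $M_0,M_1,\varepsilon>0$ define
$$\mathcal J(\varphi)=M_0\varphi(0)+M_1\bar y^\top\nabla\varphi(0)+\tfrac12\langle X,\nabla^2\varphi(0)\rangle.$$
For a polynomial $P$ in $x$, put $P_h(y)=P(x(hy))$ and
$$L(P)=P(v)+\mathcal J(P_h)+\varepsilon\int_\Omega P_h\,\Phi^8\,dy.$$
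This functional depends only on the restriction of $P$ to $v+W$. It therefore respects the identification $e=1$, and annihilates $\mathcal I_r$ and $\gamma$. By (7), we can fix $\varepsilon$ so small that
$$L(F)\le\tfrac12h^2\langle Q,X\rangle<0,\tag{8}$$
whatever the values of $M_0$ and $M_1$.

We now choose $M_1$ and then $M_0$ so that $L$ is nonnegative on every generator of $\mathcal T_{r,k}$. The point evaluation and the integral are nonnegative on a generator. For $\mathcal J(\pi\psi^2)$ there are four cases.

1. If $\deg\pi\ge3$, it is zero.
2. If $\pi=(\ell_i^\top y)(\ell_{i'}^\top y)$, it equals $\psi(0)^2\,\ell_i^\top X\ell_{i'}$, which is nonnegative by (6).
3. If $\pi=\ell_i^\top y$, then $\ell_i^\top\bar y>0$, and completing the square gives
$$\mathcal J(\pi\psi^2)=M_1(\ell_i^\top\bar y)\psi(0)^2+2\psi(0)\,\ell_i^\top X\nabla\psi(0)\ge-O\big([\psi]^2/M_1\big).$$
4. If $\pi=1$, then $X\succeq0$ gives
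$$\mathcal J(\psi^2)\ge M_0\psi(0)^2+\psi(0)\big(2M_1\bar y^\top\nabla\psi(0)+\langle X,\nabla^2\psi(0)\rangle\big)\ge-O\big((1+M_1)^2[\psi]^2/M_0\big).$$

By Lemma 8, the integral term in $L$ absorbs the losses in the last two cases once $M_1$, and then $M_0$, are sufficiently large constants. Thus $L\in\mathcal M_{r,k}$. The same argument shows that $P\mapsto L(P)-P(v)$ lies in $\mathcal M_{r,k}$. Together with (7), this gives
$$0<v_0^2\le L(x_0^2)\le L(1)\lesssim1.$$
Hence $L/L(x_0^2)$ is feasible in (1). By (8), its value is at most $-c/(kr)^2$ for a constant $c>0$, while $\mathrm{opt}=0$. □

*Remark 2* Dimension five cannot be lowered in Theorem 3. Every copositive matrix of order five lies in one of Parrilo's cones [20]. So on the four-dimensional standard simplex, each quadratic objective is solved exactly for large $r$ and $k=\lfloor r/2\rfloor$.

### 4.3 Comparison to previous results

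For $k=0$, the certificates are those of Handelman [11], and the classical error bound is $O(1/r)$; see Powers and Reznick [18] and Bomze and de Klerk [4]. The hierarchy of Peña, Vera and Zuluaga inherits this bound. Theorems 1 and 2 show that its squares of linear forms double the exponent, on every polytope and for objectives of every degree. Theorem 3 shows that no bounded value of $k$ improves the worst-case exponent further.

For $k=\lfloor r/2\rfloor$, the certificates are those of Schmüdgen [19]. Polynomial kernels gave $O(r^{-2})$ on the sphere [7], the cube [13] and the simplex [21]. Tran and Toh [24] obtained $O(1/r)$ on general polytopes. Recently, Blomenhofer et al. [2] established fourth-order bounds, including the sharp rate $r^{-4}$ on the sphere. Substituting squares for the variables transfers their upper bound to the simplex, so that special case of Theorem 1 is not new.

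We know of no earlier fourth-order bound for arbitrary degenerate polytopes or mixed-binary feasible sets, and of no earlier sharp bound in both $r$ and $k$. The difference between our argument and the kernel methods of [7, 15] lies in Proposition 1, which squares the error left by the kernel.

## 5 Conclusion and outlook

The linear constraints of (P) reduce the psd blocks at every level, and one equation suffices for all binary constraints. Under (A1) and (A2), a small error $\varepsilon$ is reached once $kr$ is of order $\varepsilon^{-1/2}$. On every feasible set of dimension at least five, some quadratic objective requires this much. Within this family of relaxations, dividing $k$ by a given factor thus costs the same factor in $r$, up to constants.

The constants depend on the data, and smaller blocks come in greater numbers, so the results do not assert a lower total running time. This suggests two questions.

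1. Can the constant in Theorem 1 be bounded polynomially in $N$ for fixed $\delta$ and structured constraints, such as totally unimodular ones?
2. How many of the blocks can be dropped or aggregated, in the spirit of the first question in [3, Section 4], while retaining the rate $(kr)^{-2}$?
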